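# When Regularized Objectives Concentrate Without Converging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear prediction with bounded features, a nonnegative convex Lipschitz loss that is bounded at the zero predictor, and a $\lambda$-strongly convex regularizer. The expected objective of the empirical minimizer is known to be within $O(1/(\lambda n))$ of optimal, which says nothing when $\lambda n$ is constant. We show that in this regime it still concentrates around its mean, uniformly over distributions, if and only if the loss has no bounded maximal affine piece of nonzero slope. For the SVM without an unregularized bias and with $n^{-5/4}\le\lambda\ll n^{-1/2}$, the worst-case standard deviation is of exact order $\lambda^{-2/3}n^{-5/6}$. Distribution-free concentration therefore holds precisely when $\lambda\gg n^{-5/4}$. For $n^{-5/4}\le\lambda\le n^{-4/5}$, cross-validation with about $(\lambda^2n)^{-1/3}$ folds estimates the mean of the SVM objective at the minimax rate.

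## 1 Introduction

Our subject is the expected objective

$$F(w)=\mathbb E_\theta f(w;\theta),\qquad f(w;\theta)=\ell(\langle w,u\rangle+c)+N(w).\tag{1}$$

Here $w$ ranges over a separable Hilbert space, $\theta=(u,c)$ is random with $\|u\|\le1$, the loss $\ell$ is convex and Lipschitz, and $N$ is $\lambda$-strongly convex. Classification corresponds to $u=yx$, $c=0$, and regression to $u=x$, $c=-y$. From an i.i.d. sample $\theta_1,\dots,\theta_n$ one computes

$$\hat w=\arg\min_w\hat F(w),\qquad \hat F(w)=\frac1n\sum_{i=1}^nf(w;\theta_i).\tag{2}$$

Writing $w^*$ for the minimizer of $F$, Sridharan, Srebro and Shalev-Shwartz [20] proved that with probability $1-\delta$

$$F(\hat w)-F(w^*)=O\big(C\log(e/\delta)\big),\qquad C=\frac1{\lambda n}.\tag{3}$$

For the SVM, $C$ is the usual cost parameter. It is often held fixed as $n$ grows, both in software and in high-dimensional asymptotics. Then (3) gives nothing, and neither do uniform stability bounds [3, 11], since the stability parameter is itself of order $C$.

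This is not a defect of those bounds. If $u$ is uniform on $n^3$ orthonormal vectors, the SVM with $C=1$ has $F(\hat w)\to3/2$, while $F(w^*)\le1$. The question that remains is whether $F(\hat w)$ is close to *some* deterministic number. This property, called self-averaging, is what allows a learning curve to describe a single run of the algorithm.

We answer this question with no assumption on the distribution beyond boundedness. Section 2 characterizes the losses for which $F(\hat w)$ concentrates at bounded $C$. Section 3 finds the exact worst-case rate for the SVM, which is $n^{-1/6}$ at fixed $C$. Section 4 applies this to cross-validation and the choice of $\lambda$.

The closest earlier results need more. Exact asymptotics are derived for Gaussian or Gaussian-like features [7, 15, 21]. Chatterjee [6] proves concentration of the error in the Gaussian sequence model. Van de Geer and Wainwright [22] treat general losses, under a curvature condition and a second-order margin condition on the problem.

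Throughout, $\lesssim$ hides absolute constants and $\|X\|_p$ is the $L_p$ norm of a random variable.

## 2 Concentration of Regularized Linear Objectives

We work under two standing conditions.

**Condition 1.** The loss $\ell:\mathbb R\to[0,\infty)$ is convex and 1-Lipschitz. Almost surely, $\|u\|\le1$ and $\ell(c)\le A$.

**Condition 2.** The regularizer $N$ is finite, continuous, nonnegative and $\lambda$-strongly convex, with $N(0)=0$.

Condition 2 implies $N(w)\ge\frac\lambda2\|w\|^2$. We call $N(w)=\frac\lambda2\|w\|^2$ the quadratic regularizer. Write $h(w;\theta)=\ell(\langle w,u\rangle+c)$ and $h_i=h(\cdot;\theta_i)$. The expected and empirical losses are $L=F-N$ and $\hat L=\hat F-N$.

A **ledge** of $\ell$ is a maximal interval of positive length on which $\ell$ is affine, and which is bounded and has nonzero slope. The hinge, logistic, absolute, quantile, Huber and $\epsilon$-insensitive losses have no ledge. The double hinge, used for classification with a reject option [2], has one.

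**Theorem 1.** *Fix a loss as in Condition 1.*

*(a) If $\ell$ has no ledge, then for all $A,C_0>0$,*

$$\lim_{n\to\infty}\ \sup\ \mathbb E\,\big|F(\hat w)-\mathbb EF(\hat w)\big|=0 .$$

*The supremum is over all distributions and regularizers satisfying Conditions 1 and 2 with $C\le C_0$. For quadratic regularizers the same holds for $L(\hat w)$.*

*(b) If $\ell$ has a ledge, fix any $C>0$ and take the quadratic regularizer with $\lambda=1/(Cn)$. There are a constant $A$ and distributions $P_n$ satisfying Condition 1 under which each of $F(\hat w)$ and $L(\hat w)$ converges in law to the uniform distribution on two distinct values.*

### 2.1 Proof of Theorem 1

Optimal values concentrate more readily than minimizers do, so we express $F(\hat w)$ approximately as a difference quotient of optimal values. This device comes from statistical mechanics and is used for test errors in [15]. The work lies in showing that the approximation is accurate for every distribution.

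Let $G\ge0$ be a nonrandom continuous convex function with $G(0)\le A$. For $s\in[0,1]$, let $w_s$ minimize $\hat F+sG$, with minimum value $V(s)$. Thus $w_0=\hat w$. For $t\in(0,1]$ put

$$Z=\frac{V(t)-V(0)}t,\qquad \Delta=G(w_0)-G(w_t),\qquad d=w_t-w_0 .$$

Optimality and strong convexity give

$$G(w_t)\le Z\le G(w_0),\qquad \lambda\|w_s-w_{s'}\|^2\le(s'-s)\big(G(w_s)-G(w_{s'})\big).\tag{4}$$

Comparison with $w=0$ gives $\hat F(w_s)\le2A$, and so $\|w_s\|\le2\sqrt{A/\lambda}$. By (4), for $p\ge1$,

$$\|G(\hat w)-\mathbb EG(\hat w)\|_p\le2\|\Delta\|_p+\|Z-\mathbb EZ\|_p.\tag{5}$$

We start with the standard stability estimate, keeping track of a sign.

**Lemma 2.** *Let $J$ be continuous and $\lambda$-strongly convex. Let $w^-$ minimize $J$ and let $w^+$ minimize $J+h(\cdot;\theta)/n$. Put $a=\langle w^+,u\rangle+c$ and $b=\langle w^-,u\rangle+c$. Let $g\in\partial\ell(a)$ satisfy $-gu/n\in\partial J(w^+)$. Then $\|w^+-w^-\|\le C$, we have $b=a+\phi g$ for some $\phi\in[0,C]$, and*

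$$\ell(a)\le n\big(\min(J+h/n)-\min J\big)\le\ell(b)\le\ell(a)+C .$$

*Proof.* Strong monotonicity of $\partial J$ gives $\lambda\|w^+-w^-\|^2\le g(b-a)/n$. Hence $g(b-a)\ge0$ and $|b-a|\le\|w^+-w^-\|\le C|g|$. For the display, evaluate each objective at the minimizer of the other. ∎

Let $\theta$ be a fresh point, and let $\zeta$ be its loss after it has been added to the sample with weight $1/n$. The average training loss is at most $A$, so Lemma 2 and exchangeability give

$$h(\hat w;\theta)\le\zeta+C,\qquad \zeta\ge0,\qquad\mathbb E\zeta\le A.\tag{6}$$

The next lemma controls the last term of (5) for every loss.

**Lemma 3.** *Define $Z^{-i}$ like $Z$, with the term $h_i/n$ dropped, and let $Y=\sum_i(Z-Z^{-i})^2$. For $p\ge2$,*

$$\|Z-\mathbb EZ\|_p\lesssim p^{3/2}\|Y\|_{p/2}^{1/2},\qquad Y\lesssim\frac{A\|d\|+C^2}{nt^2}.$$

*Proof.* Lemma 2 gives $nt|Z-Z^{-i}|\le|h_i(w_t)-h_i(w_0)|+C$. As the loss is nonnegative and Lipschitz,

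$$\sum_i\big(h_i(w_t)-h_i(w_0)\big)^2\le\|d\|\sum_i\big(h_i(w_t)+h_i(w_0)\big)\le4An\|d\|.$$

This bounds $Y$.

Let $\mathbb E_i$ denote expectation given $\theta_1,\dots,\theta_i$, and let $Y_i=(Z-Z^{-i})^2$. The martingale differences of $Z$ are $D_i=(\mathbb E_i-\mathbb E_{i-1})(Z-Z^{-i})$, so $D_i^2\le2\mathbb E_iY_i+2\mathbb E_{i-1}Y_i$. Two classical inequalities [4] finish the proof. Burkholder's inequality gives $\|\sum D_i\|_p\lesssim p\|\sum D_i^2\|_{p/2}^{1/2}$. The dual form of Doob's inequality gives $\|\sum\mathbb E[Y_i\mid\mathcal F_i]\|_q\le q\|\sum Y_i\|_q$, for any filtration, any nonnegative $Y_i$ and any $q\ge1$. ∎

The quadratic regularizer is now easy to handle. For $G=N$ we have $\Delta\le\lambda\|w_0\|\|d\|$. So (4) gives $\|d\|\le t\|w_0\|$ and $\Delta\lesssim At$, and therefore

$$\|N(\hat w)-\mathbb EN(\hat w)\|_2\lesssim At+\Big(\frac{A^{3/2}t/\sqrt\lambda+C^2}{nt^2}\Big)^{1/2}.\tag{7}$$

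Bounding $\Delta$ for $G=F$ is harder, and is where ledges matter. The following one-dimensional lemma concerns a prediction that is nearly uncorrelated with the slope of the loss. Either the prediction hardly varies, or the loss is nearly affine on its range even after the shift in Lemma 2.

**Lemma 4.** *Suppose $\ell$ has no ledge. For all $\epsilon,C_0>0$ there is $K<\infty$ with the following property. Let $(a,g)$ be a finitely supported random pair with $g\in\partial\ell(a)$, and let $\kappa=\operatorname{Cov}(a,g)$. Then $\kappa\ge0$ and at least one of the following holds:*

*(i) $\mathbb E|a-\mathbb Ea|\le4\epsilon+K\kappa$;*

*(ii) for some tangent line $T\le\ell$, $\ \mathbb E\max_{0\le\phi\le C_0}(\ell-T)(a+\phi g)\le4\epsilon+K\kappa$.*

*Proof.* Let $s_-\le0\le s_+$ be the limiting slopes of $\ell$ at $-\infty$ and $+\infty$, and let $\epsilon'=\epsilon/(1+C_0)$. Call a pair $(\bar a,\bar g)$ with $\bar g\in\partial\ell(\bar a)$ *$\eta$-flat* if all subgradients on $[\bar a-\epsilon,\bar a+\epsilon]$ are within $\eta$ of $\bar g$.

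There is $\eta\in(0,\epsilon']$ such that every $\eta$-flat pair has $\bar g$ within $\epsilon'$ of $\{s_-,0,s_+\}$. If not, take counterexamples with $\eta\to0$, and pass to a subsequence on which $\bar g\to\gamma$ and $\bar a$ converges in $[-\infty,\infty]$. If the limit of $\bar a$ is infinite, then $\gamma\in\{s_-,s_+\}$. If it is finite, then $\ell$ has slope $\gamma$ on an interval, and the absence of ledges forces $\gamma\in\{s_-,0,s_+\}$. Both are contradictions.

Now take $\bar a=\mathbb Ea$, any $\bar g\in\partial\ell(\bar a)$, and $Q=(g-\bar g)(a-\bar a)$. Then $Q\ge0$ and $\mathbb EQ=\kappa$.

Suppose $(\bar a,\bar g)$ is not $\eta$-flat. By symmetry, assume some subgradient on the interval exceeds $\bar g+\eta$. Then $(a-\bar a)_+\le\epsilon+Q/\eta$. Since $\mathbb E|a-\bar a|=2\mathbb E(a-\bar a)_+$, we get (i).

Suppose instead that it is $\eta$-flat, so that $|g-\bar g|\le\epsilon'+Q/\epsilon$. Let $T$ be the tangent at $\bar a$ with slope $\bar g$. The function $D=\ell-T$ is 2-Lipschitz, and $D(a)\le Q$.

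- If $|\bar g-s_+|\le\epsilon'$ and $g\ge0$, then $D$ has slope at most $\epsilon'$ everywhere, so $D(a+\phi g)\le Q+C_0\epsilon'$. The case $|\bar g-s_-|\le\epsilon'$, $g\le0$ is symmetric.
- In every other case $|g|\le|g-\bar g|+\epsilon'$, so $D(a+\phi g)\le Q+2C_0(2\epsilon'+Q/\epsilon)$.

Taking expectations gives (ii). ∎

**Lemma 5.** *Suppose $\ell$ has no ledge, $C\le C_0$ and $G=F$. With $K$ from Lemma 4 and $B=3A+C_0$, every integer $1\le k\le n$ satisfies*

$$\mathbb E\Delta\lesssim\epsilon+KB\Big(\frac kn+t\Big)+\frac{C_0tn}k .$$

*Proof.* Draw a pool of $m=n+k$ points. For $S\subseteq[m]$ and $s\in\{0,t\}$, let $w_{S,s}$ minimize

$$J_{S,s}=\frac1n\sum_{i\in S}h_i+N+sF,$$

and put $a_i(S,s)=\langle w_{S,s},u_i\rangle+c_i$ for all $i\in[m]$. For $i\in S$, choose $g_i(S,s)\in\partial\ell(a_i(S,s))$ such that $-\frac1n\sum_{i\in S}g_iu_i\in\partial(N+sF)(w_{S,s})$.

Let $X=(S,s)$ be random. The pair $(|S|,s)$ is uniform on $\{n,n+1\}\times\{0,t\}$, and given this pair $S$ is a uniform set of that size. For a fixed pool, let $\kappa_i$ be the covariance of $a_i(X)$ and $g_i(X)$ given $i\in S$. Given $i\in S$, each of the four values of $(|S|,s)$ has probability at least $1/6$.

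*Step 1: the covariances are small.* Take an independent copy $X'$, and mark its quantities with primes. The choice of the $g_i$ gives

$$J_X(w')-J_X(w)\ge\frac1n\sum_{i\in S}\big[\ell(a_i')-\ell(a_i)-g_i(a_i'-a_i)\big],$$

where every bracket is nonnegative. Add the same inequality with $X$ and $X'$ exchanged, and keep only $i\in S\cap S'$:

$$\frac1n\sum_{S\cap S'}(g_i-g_i')(a_i-a_i')\le\frac1n\sum_{S\setminus S'}h_i(w')+\frac1n\sum_{S'\setminus S}h_i(w)+tF(w)+tF(w').$$

We have $F(w_{S,t})\le F(w_{S,0})$ as in (4), $N(w_{S,0})\le2A$, and $\mathbb EL(w_{S,0})\le A+C$ as in (6). So $\mathbb EF(w)\le B$. Each sum on the right has at most $k$ terms, and each term is evaluated at a point not used in training. The right side thus has expectation at most $2B(k/n+t)$.

The left side has expectation $\frac2n\sum_i\mathbb P(i\in S)^2\,\mathbb E\kappa_i$, and $\mathbb P(i\in S)\ge n/m\ge1/2$. Hence

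$$\frac1m\sum_i\mathbb E\kappa_i\le2B(k/n+t).\tag{8}$$

*Step 2: reduction to a function of the displacement.* Fix the pool. From now on $S$ is a uniform $n$-subset. Put

$$d_S=w_{S,t}-w_{S,0},\qquad z_i=\langle d_S,u_i\rangle,\qquad\delta_i=\ell(a_i(S,0))-\ell(a_i(S,t)).$$

Let $\mathbb E^{\rm in}_i$ and $\mathbb E^{\rm out}_i$ average over $S$ given $i\in S$ and $i\notin S$ respectively, and let $\epsilon_i=4\epsilon+K\kappa_i$. We claim that there is a 1-Lipschitz function $\psi_i$, depending on the pool but not on $S$, with

$$(\mathbb E_i^{\rm out}-\mathbb E_i^{\rm in})\delta_i\le(\mathbb E_i^{\rm out}-\mathbb E_i^{\rm in})\psi_i(z_i)+12\epsilon_i.\tag{9}$$

Apply Lemma 4 to the conditional law that defines $\kappa_i$. In case (i), take $\psi_i(z)=|z|$. Then (9) follows from $|\delta_i|\le|z_i|$ and $\mathbb E^{\rm in}_i|z_i|\le6\epsilon_i$.

In case (ii), let $\gamma$ be the slope of $T$, let $D=\ell-T\ge0$, and take $\psi_i(z)=-\gamma z$. Then

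$$\delta_i=\psi_i(z_i)+D(a_i(S,0))-D(a_i(S,t)).$$

By (ii), $\mathbb E_i^{\rm in}D(a_i(S,t))\le6\epsilon_i$. When $i\notin S$, Lemma 2 gives

$$a_i(S,0)=a_i(S\cup\{i\},0)+\phi\, g_i(S\cup\{i\},0),\qquad\phi\in[0,C_0].$$

Here $S\cup\{i\}$ is a uniform $(n+1)$-set containing $i$. So (ii) also gives $\mathbb E_i^{\rm out}D(a_i(S,0))\le6\epsilon_i$, and (9) follows.

*Step 3: averaging over $i$.* For any quantities $x_i(S)$,

$$\frac1m\sum_i(\mathbb E^{\rm out}_i-\mathbb E^{\rm in}_i)x_i=\mathbb E_S\Big[\frac1k\sum_{i\notin S}x_i-\frac1n\sum_{i\in S}x_i\Big]=\frac mn\,\mathbb E_S\Big[\frac1k\sum_{i\notin S}x_i-\frac1m\sum_{i}x_i\Big].$$

For $x_i=\delta_i$, the expectation of this over the pool is $\mathbb E\Delta+\mathbb E[\hat F(w_t)-\hat F(w_0)]\ge\mathbb E\Delta$. For $x_i=\psi_i(z_i)$ we use that, for every $\rho>0$,

$$\mathbb E_S\sup_v\Big[\frac1k\sum_{i\notin S}\psi_i(\langle v,u_i\rangle)-\frac1m\sum_i\psi_i(\langle v,u_i\rangle)-\rho\|v\|^2\Big]\le\frac1{\rho k}.\tag{10}$$

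To see (10), note that the supremum is a convex function of the vector counting the $k$ held-out indices. By Hoeffding's comparison [10, 9], its mean can only increase if indices $I_1,\dots,I_k$ are drawn with replacement. Now symmetrize with random signs $\sigma_j$, and apply the contraction principle, which holds in the presence of an arbitrary additive term [14]. This leaves

$$\mathbb E\sup_v\Big[\frac2k\sum_j\sigma_j\langle v,u_{I_j}\rangle-\rho\|v\|^2\Big]\le\frac1{\rho k}.$$

Together, (8), (9) and (10) give

$$\mathbb E\Delta\le2\rho\,\mathbb E\|d\|^2+\frac2{\rho k}+48\epsilon+24KB(k/n+t).$$

By (4), $\|d\|^2\le t\Delta/\lambda$. Choose $\rho=\lambda/(4t)$ and rearrange. ∎

*Proof of Theorem 1(a).* Take $G=F$ and $k=\lceil n\sqrt t\rceil$. Since $\|d\|\le4\sqrt{AC_0n}$, Lemma 3 shows that $\operatorname{Var}Z\to0$ uniformly for fixed $t$. By (5) with $p=1$ and Lemma 5, the limit superior in the theorem is $\lesssim\epsilon+(KB+C_0)\sqrt t$. Let $t\to0$ and then $\epsilon\to0$. The claim for $L=F-N$ follows from (7), letting $n\to\infty$ and then $t\to0$. ∎

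*Proof of Theorem 1(b).* After a reflection, we may assume the ledge $[a,b]$ has slope $-\gamma<0$. Let $\tau=\gamma C/4$, and let $v,e_1,\dots,e_{n^3}$ be orthonormal. With probability $1/2$ each, take

$$\theta=(-v/2,\ b)\qquad\text{or}\qquad\theta=\big((v+e_j)/2,\ a-\tau\big),\quad j\text{ uniform}.$$

Condition 1 holds with $A=\ell(a-\tau)$. Let $n_1,n_2$ count the two types. With probability tending to one, no $j$ repeats. Put $x=\langle w,v\rangle/2$. Minimizing $\hat F$ over the other coordinates leaves

$$\frac{n_1}n\ell(b-x)+\frac{n_2}n\tilde\ell(a-\tau+x)+2\lambda x^2,\qquad\tilde\ell(z)=\min_y\big[\ell(z+y)+2y^2/C\big].$$

The envelope $\tilde\ell$ has slope $-\gamma$ exactly on $[a-\tau,b-\tau]$, and there the optimal $y$ is $\tau$. So the reduced objective converges, locally uniformly in probability, to a convex function whose set of minimizers is $[0,b-a]$. On that interval its slope is $\gamma(n_1-n_2)/n+O(1/n)$. By the central limit theorem, its minimizer converges in law to the uniform distribution on $\{0,b-a\}$.

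At both endpoints $N(\hat w)\to\tau^2/C$. A fresh point almost never uses a sampled $e_j$, so the two limits of $2L(\hat w)$ are $\ell(b)+\ell(a-\tau)$ and $\ell(a)+\ell(b-\tau)$. They differ by

$$\int_{a-\tau}^{b-\tau}\big(-\ell'(z)-\gamma\big)\,dz>0,$$

because $-\ell'\ge\gamma$ to the left of $b$, with strict inequality to the left of $a$. ∎

## 3 The Sharp Rate for the SVM Objective

We now specialize to $\ell(z)=(1-z)_+$, $u=yx$ and $c=0$, so that $A=1$. Define

$$M=(\lambda^2n)^{-1/3},\qquad r=\lambda^{-2/3}n^{-5/6}.$$

We will repeatedly use the identities

$$M^3=C^2n,\qquad r=\frac M{\sqrt n}=\frac C{\sqrt M}.$$

The range $n^{-5/4}\le\lambda\le n^{-1/2}$ is equivalent to $r\le1\le M$. In it, $C^2\le M\le\sqrt n$.

**Theorem 6.** *Let $\ell$ be the hinge loss, $\|u\|\le1$ and $c=0$.*

*(a) If Condition 2 holds and $n^{-5/4}\le\lambda\le n^{-1/2}$, then $\|F(\hat w)-\mathbb EF(\hat w)\|_p\lesssim p^2r$ for every distribution and all $p\ge2$. In particular, with probability at least $1-\delta$,*

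$$|F(\hat w)-\mathbb EF(\hat w)|\lesssim\frac{\log^2(e/\delta)}{\lambda^{2/3}n^{5/6}}.$$

*(b) Let $N$ be quadratic and $n^{-5/4}\le\lambda=o(n^{-1/2})$. For all large $n$, some distribution has $\operatorname{Var}F(\hat w)\gtrsim r^2$. Moreover, every estimator of $\mathbb EF(\hat w)$ from the sample has expected absolute error $\gtrsim r$ under some distribution.*

The fluctuations are thus smaller than the regret bound (3) by a factor $\sqrt M$.

Multiplying $u$ by $\sqrt{\lambda/\lambda_0}$ transfers an example at $\lambda_0$ to any smaller $\lambda$, and (3) covers $\lambda\ge n^{-1/2}$. So for the quadratic regularizer, *the worst-case variance of $F(\hat w)$ tends to zero if and only if $\lambda n^{5/4}\to\infty$.*

### 3.1 Proof of Theorem 6

We replace Lemma 5 by the sharp estimate $\Delta=O(Ct)$. It rests on the fact that, however much the SVM overfits, a population subgradient at its solution can be read off the training set.

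**Lemma 7.** *Let $\Psi$ be any nonrandom, continuous, strongly convex function, and let $w$ minimize $\sum_{i\le n}(1-\langle w,u_i\rangle)_++\Psi(w)$. Put*

$$\xi=\mathbb E_u\big[u\,1\{\langle w,u\rangle\le1\}\big]-\frac1n\sum_iu_i1\{\langle w,u_i\rangle\le1\}.$$

*Then $(\mathbb E\|\xi\|^p)^{1/p}\lesssim\sqrt{p/n}$ for all $p\ge2$.*

Campi and Garatti [5] proved a scalar counterpart, for the probability of a margin violation, and we borrow their comparison of sample sizes. The conditional independence below is the fixed-sample form of the Markov property of hulls in [1, 12].

*Proof.* Keep $\Psi$ fixed. For a finite list $U$, let $w(U)$ be the corresponding minimizer and let $q(U)=\mathbb P_u(\langle w(U),u\rangle>1)$. Call $U$ *tight* if all its points have margin at most 1 under $w(U)$.

For a sample, let $I=\{i:\langle w,u_i\rangle\le1\}$. Terms that vanish near a minimizer can be added or deleted without changing it. Therefore $I=J$ if and only if the sublist $U_J$ is tight and all other points have margin above 1 under $w(U_J)$. In that case $w=w(U_J)$.

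This has two consequences. First, given $I$ and $U_I$, the other $\nu=n-|I|$ points are i.i.d. from the law of $u$ conditioned on $\langle w,u\rangle>1$. Second, if $U_k$ denotes an i.i.d. list of length $k$, then for every sample size $m$,

$$\sum_{k\le m}\binom mk\,\mathbb E\big[1\{U_k\text{ tight}\}\,q(U_k)^{m-k}\big]=1,$$

since the $k$th term is the probability that $|I|=k$.

For $1\le j\le n$ we have

$$\binom{n+j}k\Big/\binom nk\ge\Big(\frac n{n-k+j}\Big)^j,\qquad\binom{n-j}k\Big/\binom nk\ge\Big(\frac{(n-k-j)_+}n\Big)^j.$$

Writing $q=q(U_I)$, the identity at $m=n\pm j$ therefore gives

$$\mathbb E\Big(\frac{nq}{\nu+j}\Big)^j\le1,\qquad\mathbb E\Big(\frac{(\nu-j)_+}{nq}\Big)^j\le1,$$

with $0/0=0$. For $1\le x\le n$, take $j=\lceil\sqrt{nx}\rceil$. By Markov's inequality, both ratios are at most $e^{x/j}$ with probability at least $1-2e^{-x}$. On that event $|q-\nu/n|\lesssim\sqrt{x/n}$.

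Let $\mu=\mathbb E_u[u\mid\langle w,u\rangle>1]$, with $\mu=0$ if $q=0$. Then

$$\xi=\Big(\mathbb Eu-\frac1n\sum_iu_i\Big)+\frac1n\sum_{i\notin I}(u_i-\mu)+\Big(\frac\nu n-q\Big)\mu .$$

The first two terms are normalized sums of at most $n$ independent, centered, bounded vectors, conditionally so for the second. By McDiarmid's inequality, each has norm $\lesssim\sqrt{x/n}$ with probability at least $1-e^{-x}$. Since $\|\xi\|\le2$, the resulting tail bound also holds for $x>n$. Integrating it proves the lemma. ∎

**Lemma 8.** *For $G=F$ and $p\ge1$, $\ \|\Delta\|_p\lesssim pCt$.*

*Proof.* Let $\Gamma(s)=(L-\hat L)(w_s)$, and let $\xi_s$ be the vector of Lemma 7 for $\Psi=n(N+sF)$. For $s<s'$, (4) gives $F(w_s)\ge F(w_{s'})$. Optimality of $w_s$ then gives $\hat F(w_s)\le\hat F(w_{s'})$. Hence

$$\frac{\lambda\|w_s-w_{s'}\|^2}{s'-s}\le F(w_s)-F(w_{s'})\le\Gamma(s)-\Gamma(s')\le2\|w_s-w_{s'}\|.\tag{11}$$

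So $w_s$, $L(w_s)$ and $\hat L(w_s)$ are Lipschitz in $s$, and all three are differentiable at almost every $s$.

At such an $s$, every subgradient $g$ of $L$ at $w_s$ satisfies $\frac d{ds}L(w_s)=\langle g,\dot w_s\rangle$. This follows by applying the subgradient inequality on both sides of $s$. The same holds for $\hat L$. The two terms defining $\xi_s$ are the negatives of subgradients of $L$ and $\hat L$, so $-\Gamma'(s)=\langle\xi_s,\dot w_s\rangle$.

By (11), $\lambda\|\dot w_s\|^2\le-\Gamma'(s)\le\|\xi_s\|\|\dot w_s\|$. Therefore $-\Gamma'(s)\le\|\xi_s\|^2/\lambda$, and

$$\Delta\le\Gamma(0)-\Gamma(t)\le\frac1\lambda\int_0^t\|\xi_s\|^2\,ds .$$

Minkowski's inequality and Lemma 7 finish the proof. ∎

*Proof of Theorem 6(a).* Take $G=F$ and $t=M^{-1/2}$. Lemma 8 gives $\|\Delta\|_p\lesssim pr$. Since $\|d\|^2\le t\Delta/\lambda$ and $tr/\lambda=M^2$, the $L_{2p}$ norm of $\|d\|$ is $\lesssim\sqrt p\,M$. Using $C^2\le M$, Lemma 3 gives

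$$\|Z-\mathbb EZ\|_p\lesssim p^{7/4}\frac{\sqrt M}{t\sqrt n}=p^{7/4}r .$$

Now apply (5). The tail bound is Markov's inequality with $p=\max(2,\log(1/\delta))$. ∎

*Proof of Theorem 6(b).* In the construction, rare points make one coordinate of $\hat w$ fluctuate at scale $M$. A second group of points compensates for this on the training set, using private coordinates, but not on test data.

Here $M\to\infty$ and $M\le\sqrt n$. Let $v,e_0,e_1,\dots,e_{n^3}$ be orthonormal and let $j$ be uniform on $[n^3]$. For $\beta\in\{0,1\}$, put $q_\beta=\frac1{4M}-\frac\beta{\sqrt{nM}}$ and define $P_\beta$ as follows.

| $u$ | $e_0/2$ | $-e_0/4$ | $(e_0+e_j)/2-v/\sqrt n$ | $v/M$ | $-v$ | $0$ |
|---|---|---|---|---|---|---|
| probability | $1/4$ | $1/4$ | $1/16$ | $1/4$ | $q_\beta$ | $3/16-q_\beta$ |
| sample count | $n_1$ | $n_2$ | $n_3$ | $n_4$ | $n_5$ | $n_6$ |

With probability tending to one, no $j$ repeats. First impose $\langle w,e_0\rangle=2$ and write $x=\langle w,v\rangle$. For $x\le M$, the optimal coordinate on each sampled $e_j$ is $2x_+/\sqrt n$. Indeed, the corresponding dual multiplier is $4x_+/(C\sqrt n)\le4/\sqrt M\le1$.

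The reduced objective in $x$ decreases below $-1$ and increases above $M$. On $[-1,M]$, after multiplication by $n$ and up to a constant, it equals

$$\frac1{2C}\Big(x^2+\frac{4n_3}nx_+^2\Big)-\Big(\frac{n_4}M-n_5\Big)x .$$

Its minimizer $\hat x$ also gives the unconstrained optimum, with probability tending to one. The $n_1$ points of the first type lie on the margin, so their multipliers are free in $[0,1]$. Stationarity in $e_0$ requires them to sum to $4\lambda n+n_2/2-\alpha$, where $\alpha\in[0,n_3]$ is the total multiplier of the third type. This number lies in $[0,n_1]$ with probability tending to one.

By the central limit theorem, $(n_4/M-n_5)/\sqrt{n/M}$ converges in law to $X_\beta\sim\mathcal N(\beta,1/4)$. Since $C\sqrt{n/M}=M$ and $4n_3/n\to1/4$,

$$\hat x_+/M\ \to\ W_\beta:=\min\{1,(4X_\beta/5)_+\}\quad\text{in law}.$$

Reading the losses from the table,

$$F(\hat w)=\frac{13}{16}+2\lambda+\frac{\hat x_+}{16\sqrt n}\big(1-O(n^{-2})\big)+\Big(q_\beta-\frac1{4M}\Big)\hat x+O(\lambda M^2).$$

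The last two terms are $O(r/\sqrt M)=o(r)$. So $(F(\hat w)-\frac{13}{16}-2\lambda)/r$ converges in law to $W_\beta/16$.

This sequence is tight, and its centered version is bounded in $L_4$ by part (a). It is therefore bounded in $L_4$, and its mean and variance converge. As $W_0$ is not constant, the variance bound follows.

Finally, $\mathbb EW_1>\mathbb EW_0$, so the values of $\mathbb EF(\hat w)$ under $P_0$ and $P_1$ differ by $\gtrsim r$. Also $\mathrm{KL}(P_1\|P_0)\lesssim M(q_0-q_1)^2=1/n$. The laws of the two samples are thus at total variation distance bounded away from one, and Le Cam's two-point bound gives the last claim. ∎

## 4 Oracle Inequalities for Cross-Validated SVMs

We now use Theorem 6 to estimate $F(\hat w)$ and $L(\hat w)$, and to select $\lambda$. Keep the setting of Section 3, with the quadratic regularizer, $n\ge4$ and $n^{-5/4}\le\lambda\le n^{-1/2}$.

Choose an integer $k$ with $n/(8M)\le k\le n/(2M)$. Let $\mathcal B$ be a fixed family of $k$-subsets of $[n]$ that covers every index equally often, such as a partition into folds when $k$ divides $n$. For $B\in\mathcal B$, let $\hat w_B$ be the SVM trained with the same $\lambda$ on the $m=n-k$ points outside $B$. Define

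$$\mathrm{CV}_L=\frac1{|\mathcal B|}\sum_{B}\frac1k\sum_{i\in B}h_i(\hat w_B),\qquad\mathrm{CV}_F=\mathrm{CV}_L+\frac1{|\mathcal B|}\sum_BN(\hat w_B).$$

**Theorem 9.** *In this setting, for every distribution,*

$$\|\mathrm{CV}_F-F(\hat w)\|_2+\|\mathrm{CV}_F-\mathbb EF(\hat w)\|_2\lesssim r+(\lambda n^2)^{-1/4},$$

$$\|\mathrm{CV}_L-L(\hat w)\|_2\lesssim r+(\lambda n^2)^{-1/6}.$$

For $\lambda\le n^{-4/5}$ the first bound is $O(r)$. By Theorem 6(b), $\mathrm{CV}_F$ is then minimax rate-optimal for $\mathbb EF(\hat w)$.

Passing from $n$ to $m\ge n/2$ changes $C$ by at most a factor of two. The upper bounds of Section 3 thus hold at size $m$, with the same choices of $t$ and different constants. By (6), for a fresh $u$ and any $T>0$,

$$\mathbb E\min\{h(\hat w_B;u),T\}^2\le2T+8C^2,\qquad\mathbb P\big(h(\hat w_B;u)>3M\big)\le\mathbb P(\zeta>M)\le1/M.\tag{12}$$

We need one more estimate, for the loss at a fixed test point.

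**Lemma 10.** *$\mathbb E_u\operatorname{Var}\big(h(\hat w_B;u)\mid u\big)\lesssim M$.*

*Proof.* Split $h(\cdot;u)$ into $\min\{h,5M\}$ and $G=(h-5M)_+$. By (12), the first part contributes $O(M)$.

For the second, fix $u$ and use the construction of Section 2.1 at sample size $m$, with this $G$ and $t=\lambda M\le1$. Since $G$ is 1-Lipschitz, (4) gives $\Delta\le\|d\|\le M$. Since $nt^2=1/M$, Lemma 3 gives $Y\lesssim M^2$.

Let $\mathcal E$ be the event $h(\hat w_B;u)>3M$. Dropping one point moves $\hat w_B$ by at most $2C\le2M$. Outside $\mathcal E$, then, $G$ vanishes at $\hat w_B$ and at all its leave-one-out versions, and (4) gives $\Delta=Z=Z^{-i}=0$. So (5) and Lemma 3 yield $\operatorname{Var}G(\hat w_B)\lesssim M^2\,\mathbb P(\mathcal E)$. Average over $u$ and use (12). ∎

*Proof of Theorem 9.* There are three sources of error. Note that $\sqrt{C/M}=(\lambda n^2)^{-1/6}\le1$.

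*Fluctuations.* At both sample sizes, $F$ at the minimizer is within $O(r)$ of its mean in $L_2$. For $N$, apply (7) with $t=\max\{r,\sqrt{C/M}\}$. This $t$ satisfies $t^3\ge1/(n\sqrt\lambda)$ and $t^4\ge C^2/n$, so $N$ at the minimizer is within $O(t)$ of its mean.

*Change of sample size.* Let $\hat F_j$ and $\hat L_j$ be averages over $j$ points, and let $v_j=\mathbb E\min(\hat F_j+sG)$. Deleting point $i$ from $j+1$ points adds the function $(\hat L_{j+1}-h_i)/j$ to the objective. These functions are $(2/j)$-Lipschitz and sum to zero over $i$. Strong convexity therefore gives

$$0\le v_{j+1}-v_j\le\frac2{\lambda j^2}.$$

Between sizes $m$ and $n$, the mean $\mathbb EZ$ thus changes by $O(C/(Mt))$. At each size it is within $\mathbb E\Delta$ of the mean of $G$ at the minimizer. Take $G=F$ with $t=M^{-1/2}$, and then $G=N$ with $t=\sqrt{C/M}$, to get

$$|\mathbb EF(\hat w_B)-\mathbb EF(\hat w)|\lesssim r,\qquad|\mathbb EN(\hat w_B)-\mathbb EN(\hat w)|\lesssim\sqrt{C/M}.$$

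*Validation noise.* It remains to compare $\mathrm{CV}_L$ with the average of the $L(\hat w_B)$. Write $h(\hat w_B;u)=H(u)+R_B(u)$, where $H(u)$ is the mean over the training sample.

Since $\mathcal B$ covers the indices equally, $H$ contributes $\frac1n\sum_i(H(u_i)-\mathbb EH)$. We have $h(\hat w_B;u)\le1+\sqrt{2/\lambda}$, so by (12) this has variance

$$\lesssim\frac{\lambda^{-1/2}+C^2}n\le(\lambda n^2)^{-1/2}+r^2.$$

For each $B$, the remainder contributes $\frac1k\sum_{i\in B}(R_B(u_i)-\mathbb E_uR_B(u))$. Its terms are independent and centered given $\hat w_B$. By Lemma 10, its second moment is $\lesssim M/k\lesssim r^2$.

The triangle inequality in $L_2$ combines the three estimates. ∎

Now let $\Lambda\subset[n^{-5/4},n^{-1/2}]$ be a geometric grid of ratio 2 with smallest element $\lambda_0$. Let $\hat w^\lambda$ be the SVM trained on the whole sample, and let $\hat\lambda$ minimize $\mathrm{CV}_L$ over $\Lambda$. The excess loss of this choice is at most twice the largest cross-validation error. Summing the squared bounds of Theorem 9 over the grid gives

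$$\mathbb E\Big[L(\hat w^{\hat\lambda})-\min_{\lambda\in\Lambda}L(\hat w^\lambda)\Big]\lesssim\lambda_0^{-2/3}n^{-5/6}+(\lambda_0n^2)^{-1/6}.\tag{13}$$

For $\lambda_0=1/n$ this is $O(n^{-1/6})$. Had we used (3) in place of Theorem 6, the right side would contain $1/(\lambda_0n)$ and would not tend to zero.

The oracle inequality of [20] competes with a fixed predictor $w_o$ at rate $\|w_o\|/\sqrt n$. That rate is faster when a good predictor of small norm exists, but it is uninformative once $\|w_o\|^2$ is of order $n$. Inequality (13) competes with the best SVM on the grid and involves no norm. Other analyses of cross-validation in high dimensions [16, 17, 18] reach faster rates, using assumptions on smoothness or on the data model that we do not make. The comparison of points inside and outside a random subsample in Lemma 5 is related to transductive Rademacher bounds [8] and to the stability of resampling [19].

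Our results have three limitations.

- Theorem 1(a) gives no explicit rate. We determine the sharp rate only for the hinge loss.
- The results concern the exact minimizer. They pass to an $\epsilon_{\rm opt}$-approximate minimizer with the additional error $\epsilon_{\rm opt}+2\sqrt{2\epsilon_{\rm opt}/\lambda}$ in $F$, since $F-\hat F$ is 2-Lipschitz.
- They do not extend to the misclassification error. If $u=1$ with probability $1/3$ and $u=-1/2$ otherwise, then $L$ is constant on $[-2,1]$. At fixed $C$ the SVM picks each endpoint with limiting probability $1/2$, and the two error rates are $1/3$ and $2/3$. See [13] for general limits on evaluating an algorithm without assumptions.
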